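\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\bs}{\boldsymbol}
\newcommand{\tX}{\bs{\mathcal X}}
\newcommand{\tT}{\bs{\mathcal T}}
\newcommand{\tG}{\bs{\mathcal G}}
\newcommand{\tQ}{\bs{\mathcal Q}}
\newcommand{\tA}{\bs{\mathcal A}}
\newcommand{\bU}{\bs U}
\newcommand{\bZ}{\bs Z}
\newcommand{\bH}{\bs H}
\newcommand{\bP}{\bs P}
\newcommand{\bG}{\bs G}
\newcommand{\bY}{\bs Y}
\newcommand{\bQ}{\bs Q}
\newcommand{\bS}{\bs\Sigma}
\DeclareMathOperator{\nnz}{nnz}

\title{PEP: Globally Optimal Low Multilinear Rank Approximation of Uniformly Sparse Tensors in Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
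We prove that best low multilinear rank (Tucker) approximation is a local problem for tensors of order at least three. Fix the order and the target rank. If no slice has more than $\Delta$ nonzeros, then a fraction $1-\varepsilon$ of the optimal energy is captured by factors supported on boundedly many balls of radius $O(\log\log(\Delta/\varepsilon))$ in the sparsity graph. Nothing is assumed about the nonzero values, singular value gaps, or the conditioning of the core. This yields a deterministic algorithm, patch enumeration and packing (PEP), that for fixed $\Delta$ attains the \emph{global} optimum to any accuracy, in time linear in the number of nonzeros and polynomial in the number of digits. For random sparsity patterns, where $\Delta$ is unbounded, we obtain an approximation scheme that is almost linear in the size and polynomial in $1/\varepsilon$. The radius is optimal in $\varepsilon$, the locality fails for matrices, and either a single dense slice or an unbounded rank makes the problem NP-hard again.
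\end{abstract}

\section{Introduction}
Tensors that record interactions among three or more kinds of objects often have very long modes and only a few nonzeros per index. The Tucker decomposition summarizes such an array by a small core and one thin factor per mode \cite{kolda2009,best}. Finding the best summary is NP-hard, already at rank one \cite{hillar}. Work on large and sparse tensors has therefore concentrated on making local iterations cheap \cite{met,shot}. The higher-order QR iteration (HOQRI) of Sun, Bhat, Wang, and Huang \cite{hoqri} is a recent example. At fixed rank, one of its sweeps takes time linear in the size of the data, and its analysis aims at stationary points. Its synthetic test tensors have 10 or 100 nonzeros per slice on average.

We show that this kind of sparsity does more than make an iteration cheap: it removes the NP-hardness. Fix the order $N\ge3$ and the target rank. First, every best approximation is localized. Away from a set of indices whose size does not depend on the dimensions, its slices decay doubly exponentially (Theorem~\ref{thm:decay}). Second, the optimal value is exactly additive over the blocks of a block diagonal tensor (Theorem~\ref{thm:sum}). Together these facts reduce the problem, for every tensor, to balls of doubly logarithmic radius (Theorem~\ref{thm:local}). Finally, suppose that every slice of $\tX$ has at most $\Delta$ nonzeros, each an integer of $b$ bits. Then factors within a ratio $1-\varepsilon$ of the global optimum can be found in time
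\[
\nnz(\tX)\cdot\big(b+\log(1/\varepsilon)\big)^{C},
\]
where $C$ depends only on the order, the rank, and $\Delta$ (Theorem~\ref{thm:main}). Theorem~\ref{thm:random} treats random sparsity patterns, and Theorem~\ref{thm:hard} shows that neither the bound on the slices nor the bound on the rank can be dropped.

These are results about structure and complexity. The exponent $C$ is very large, and we do not offer the algorithm as a practical replacement for HOQRI.

\section{Preliminaries}
We follow the tensor notation of \cite{kolda2009,hoqri} and add some graph terminology. Unless stated otherwise, $N\ge3$. The target rank is $K=(K_1,\dots,K_N)$, and $k=\max_nK_n$. The constants $c_0,c_1,\dots$ and those hidden in $O(\cdot)$ depend only on $N$ and $k$. Logarithms are to base 2, and $0<\varepsilon\le1/2$.

\subsection{Tensors and notations}
Let $\tX\in\mathbb R^{I_1\times\cdots\times I_N}$, with mode-$n$ unfolding $\bs X_{(n)}$. For matrices $\{\bZ\}=\{\bZ^{(1)},\dots,\bZ^{(N)}\}$, the product in all modes is $\tX\times\{\bZ^\top\}$, and the product in all modes but the $n$th is $\tX\times_{-n}\{\bZ^\top\}$. We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_2$ for the operator norm of a matrix. The spectral norm $\|\tX\|_\sigma$ is the maximum of $\langle\tX,\tA\rangle$ over rank-one tensors $\tA$ of unit norm. Applying this definition to each mode-$n$ fiber of the product gives
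\begin{equation}\label{eq:spec}
\|\tX\times_{-n}\{\bZ^\top\}\|\le\|\tX\|_\sigma\prod_{\nu\ne n}\|\bZ^{(\nu)}\|.
\end{equation}

\noindent\textbf{Slices.}
Let $V$ be the disjoint union of the index sets $V_1,\dots,V_N$ of the modes. A nonzero of $\tX$ contains one index from each $V_n$. The \emph{slice} of $i\in V$ consists of the entries containing $i$. We call $\tX$ \emph{$\Delta$-sparse} if every slice has at most $\Delta$ nonzeros. Every tensor is $\Delta$-sparse for $\Delta=\nnz(\tX)$.

\smallskip\noindent\textbf{Sparsity graph.}
Two indices are adjacent if some nonzero contains both. The ball $B(v,r)$ is the set of indices at distance at most $r$ from $v$. For a $\Delta$-sparse tensor it has at most $(N\Delta)^r$ elements. For $W\subseteq V$, the tensor $\tX[W]$ keeps the entries whose indices all lie in $W$ and is zero elsewhere. We call $\tX[B(v,r)]$ a \emph{patch}.

\subsection{Tucker decomposition}
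For matrices $\bZ^{(n)}\in\mathbb R^{I_n\times K_n}$, let $\bP^{(n)}$ be the orthogonal projector onto the column space of $\bZ^{(n)}$, and put $f(\{\bZ\})=\|\tX\times\{\bP\}\|^2$. For orthonormal factors this is the usual objective $\|\tX\times\{\bZ^\top\}\|^2$. The problem is to attain
\begin{equation}\label{prob:main}
\phi_K(\tX)=\max_{\{\bZ\}}f(\{\bZ\}).
\end{equation}
Rank vectors are added and compared entrywise, and $\phi_{K'}=0$ if $K'$ has a zero entry. With $\tT$ ranging over tensors of multilinear rank at most $K$, orthogonal projection gives the standard identities \cite{best}
\begin{equation}\label{eq:dual}
\min_{\tT}\|\tX-\tT\|^2=\|\tX\|^2-\phi_K(\tX),\qquad
\max_{\|\tT\|\le1}\langle\tX,\tT\rangle=\sqrt{\phi_K(\tX)}.
\end{equation}
Since $\langle\tX[W],\tT\rangle=\langle\tX,\tT[W]\rangle$, we have $\phi_K(\tX[W])\le\phi_K(\tX)$. If factors $\{\bZ^1\},\dots,\{\bZ^q\}$ are supported on disjoint subsets of $V$ and $\{\bZ\}$ is obtained by placing their columns side by side, then
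\begin{equation}\label{eq:concat}
f(\{\bZ\})\ge f(\{\bZ^1\})+\dots+f(\{\bZ^q\}).
\end{equation}
Indeed, the $q$ tensor product subspaces on the right are mutually orthogonal and lie in the one on the left.

A minimizer $\tT$ in \eqref{eq:dual} is called a \emph{best approximation}. It satisfies $\langle\tX,\tT\rangle=\|\tT\|^2=\phi_K(\tX)$. For $\tX\ne0$ we write $\tT=\tG\times\{\bU\}$, where $\bU^{(n)}$ is an orthonormal basis of the column space of $\bs T_{(n)}$. This basis may have fewer than $K_n$ columns. Then $\tG=\tX\times\{\bU^\top\}$, and
\[
\bS_n=(\bG_{(n)}\bG_{(n)}^\top)^{1/2}
\]
is positive definite. Its smallest eigenvalue is denoted by $\delta_n$. With the core and the other factors fixed, $\bU^{(n)}$ solves a linear least squares problem, whose normal equations are
\begin{equation}\label{eq:normal}
\bU^{(n)}\bS_n^2=\bY_{(n)}\bG_{(n)}^\top,\qquad \bY_{(n)}=\big[\tX\times_{-n}\{\bU^\top\}\big]_{(n)}.
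\end{equation}
The product $\bY_{(n)}\bG_{(n)}^\top$ is the TTMcTC (tensor times matrix chain times core) kernel of \cite{hoqri}.

The higher-order orthogonal iteration (HOOI) \cite{best} and HOQRI both search for solutions of \eqref{eq:normal}. Their convergence to stationary points is studied in \cite{xu,hoqri,liwangyang}. Stationarity alone says little for sparse data. For a diagonal tensor at rank one, every nonzero entry, however small, gives a fixed point of both methods.

\section{Problem Statement}
We ask whether \eqref{prob:main} can be solved globally, to arbitrary accuracy, at a cost that grows with the size of the tensor like that of a single HOQRI sweep.

The global guarantees we know of do not answer this question; see Table~\ref{tab}. The truncated higher-order SVD (HOSVD) is within a factor $N$ of the optimal squared error \cite{hosvd}, and this factor is tight, even for HOOI \cite{fahrbach}. Sketching algorithms achieve a factor $1+\varepsilon$ at the prescribed rank, in time exponential in $1/\varepsilon$ \cite{song,mahankali}. Such ratios of errors are uninformative for large sparse tensors. If $\tX$ is $\Delta$-sparse with entries bounded by $x_{\max}$, then bounding each term of $\langle\tX,\tA\rangle$ by the mean of two squared coordinates gives $\|\tX\|_\sigma\le\Delta x_{\max}$. Hence
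\begin{equation}\label{eq:phibound}
\phi_K(\tX)\le k^N\Delta^2x_{\max}^2 .
\end{equation}
When the nonzeros are of comparable size, the zero tensor therefore already has error ratio $1+O(\Delta^2/\nnz(\tX))$.

For the objective \eqref{prob:main} itself, Bhattiprolu et al.\ \cite{bhattiprolu} exploit sparsity in polynomial optimization over the sphere, which includes rank one. Their approximation factor grows polynomially with the number of nonzeros. The spectral norm of sparse random tensors is estimated in \cite{zhouzhu}. The closest structural work we know is by Eld\'en and Dehghan \cite{elden}, who show that best rank-$(2,2,\lambda)$ approximations of certain reducible tensors of adjacency matrices inherit the reducibility. We are not aware of an earlier polynomial-time algorithm for $\Delta$-sparse tensors, even at rank one.

\begin{table}[t]
\centering
\caption{Guarantees for $\Delta$-sparse tensors, with the order, the rank, $\Delta$, and the bit length of the entries fixed.}\label{tab}
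\begin{tabular}{l|ll}
\hline
 & target & time\\
\hline
HOOI, HOQRI \cite{xu,hoqri,liwangyang} & stationary point & linear per sweep\\
HOSVD \cite{hosvd} & $N\times$ optimal squared error & polynomial\\
Sketching \cite{song,mahankali} & $(1+\varepsilon)\times$ optimal squared error & exponential in $1/\varepsilon$\\
PEP (this paper) & $f\ge(1-\varepsilon)\phi_K(\tX)$ & $\nnz(\tX)\,\mathrm{polylog}(1/\varepsilon)$\\
\hline
\end{tabular}
\end{table}

In statements about running time, the entries of $\tX$ are integers of absolute value at most $2^b$, with $b\ge1$. The input lists the nonzeros of each slice, and empty slices are discarded. We count operations on a random access machine whose words can hold an index. The output is a list of the nonzero rows of rational factors $\{\bZ\}$. A QR factorization turns them into orthonormal factors with the same value of $f$.

\section{Proposed Algorithm: PEP}
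PEP solves a small problem around every index and then combines a few of the solutions.

\subsection{Algorithm description}
The method is given in Algorithm~\ref{alg:pep}. A \emph{candidate} consists of a center $v$, a radius $r$, a rank $K'$, and factors of that rank supported on $B(v,r)$. Its value is the objective $f$ of those factors. The subroutine \textsc{Kernel}$(\tX',K',\varepsilon)$ must return factors of value at least $(1-\varepsilon)\phi_{K'}(\tX')$. The constant $c_1$ comes from Theorem~\ref{thm:local}. The number of candidates kept in memory does not depend on the dimensions of $\tX$.

\begin{algorithm}[t]
\caption{Patch Enumeration and Packing (PEP)}\label{alg:pep}
\begin{algorithmic}[1]
\STATE $R\leftarrow\lceil c_1\log\log(8\Delta/\varepsilon)\rceil$, \quad $\Lambda\leftarrow R(N\Delta)^{2R}$
\FOR{$v\in V$, \ $r=1,\dots,R$, \ $(1,\dots,1)\le K'\le K$}
\STATE form a candidate from \textsc{Kernel}$(\tX[B(v,r)],K',\varepsilon/2)$
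\STATE keep only the $k\Lambda$ most valuable candidates of rank $K'$ seen so far
\ENDFOR
\STATE among all sets of kept candidates with disjoint balls and total rank at most $K$, find one of largest total value
\RETURN the factors of these candidates, placed side by side
\end{algorithmic}
\end{algorithm}

\subsection{The series kernel}
For fixed $\Delta$, a patch has $\mathrm{polylog}(1/\varepsilon)$ indices. Treating all their rows as unknowns would take time exponential in that number. Algorithm~\ref{alg:kernel} instead expresses all rows as polynomials in a \emph{constant} number of unknowns.

Given matrices $\bH^{(n)}$ of the same shape as $\bG_{(n)}^\top$, define
\begin{equation}\label{eq:Phi}
\Phi^{(n)}(\{\bZ\})=\big[\tX\times_{-n}\{\bZ^\top\}\big]_{(n)}\bH^{(n)}.
\end{equation}
This is TTMcTC with a free matrix in place of the core. It is linear in each of the $N-1$ factors $\bZ^{(\nu)}$, $\nu\neq n$. Choose a \emph{seed set} $F\subseteq V$. Let the matrices $\bZ^{(n)}_{[1]}$ have unknown rows on $F$ and zero rows elsewhere. For $p\ge2$, let $\bZ^{(n)}_{[p]}$ be zero on $F$, and on the other rows put
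\begin{equation}\label{eq:series}
\bZ^{(n)}_{[p]}=\sum_{\substack{p_\nu\ge1\ (\nu\ne n)\\ \sum_{\nu\ne n}p_\nu=p}}\Phi^{(n)}\big(\{\bZ^{(\nu)}_{[p_\nu]}\}_{\nu\ne n}\big).
\end{equation}
Since $N\ge3$, each $p_\nu$ is smaller than $p$, so this is an explicit recursion. The vector $\bs\theta$ of unknowns collects the seed rows, the matrices $\bH^{(n)}$, and a core $\widetilde\tG$. The fitting error of the series truncated at order $P$ is a polynomial with integer coefficients,
\begin{equation}\label{eq:E}
E_F(\bs\theta)=\big\|\tX-\widetilde\tG\times\{\widetilde\bZ\}\big\|^2,\qquad
\widetilde\bZ^{(n)}=\sum_{p=1}^P\bZ^{(n)}_{[p]}.
\end{equation}

\begin{algorithm}[t]
\caption{\textsc{Kernel}$(\tX,K,\varepsilon)$}\label{alg:kernel}
\begin{algorithmic}[1]
\STATE discard the empty slices; \ $P\leftarrow\lceil c_2(b+\log(\nnz(\tX)/\varepsilon))\rceil$
\FOR{$F\subseteq V$ with $|F|\le c_0N\Delta^9$}
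\STATE expand $E_F$ using \eqref{eq:series} and \eqref{eq:E}
\STATE find a rational $\bs\theta_F$ with $E_F(\bs\theta_F)\le\inf E_F+\varepsilon/2$
\ENDFOR
\RETURN the factors $\{\widetilde\bZ\}$ belonging to the smallest $E_F(\bs\theta_F)$
\end{algorithmic}
\end{algorithm}

\subsection{Intuition}
At rank $(1,1,1)$, equation \eqref{eq:normal} reads $\sigma u_i=\sum_{j,l}\tX(i,j,l)v_jw_l$, and at a global optimum $\sigma\ge|\tX(i,j,l)|$ for all entries. Unit vectors have few large coordinates. Away from those, a coordinate is a sum of at most $\Delta$ products of two small numbers, so each step outward squares its size. For a matrix the corresponding equation is linear, and nothing is gained. This squaring mechanism is known from lattices with purely nonlinear coupling, where it produces doubly exponential tails of solitary waves \cite{english}.

Higher ranks bring two difficulties. Solving \eqref{eq:normal} for $\bU^{(n)}$ requires inverting $\bS_n$, which can be arbitrarily ill conditioned at a global optimum. In addition, distant clusters of large rows interact through the shared core and the orthogonality constraints. Lemma~\ref{lem:scale} and Theorem~\ref{thm:sum} resolve these two points. The other devices are classical. The elimination of the small rows is a Lyapunov--Schmidt reduction, the deletion of breadth-first layers follows Baker \cite{baker}, and the combination of scattered local solutions is familiar from algorithms on sparse graphs \cite{frick}.

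\section{Optimality Analysis}\label{sec:analysis}
We first show that separate clusters do not interact. We then prove that best approximations are localized, and finally analyze the two algorithms.

\subsection{Direct sums}
The next proof uses the CS decomposition and the standard device of rounding with a common random threshold.

\begin{theorem}\label{thm:sum}
If $\tX=\tX[W_1]+\dots+\tX[W_q]$ for disjoint sets $W_j\subseteq V$, then
\[
\phi_K(\tX)=\max_{K^1+\dots+K^q\le K}\ \sum_{j=1}^q\phi_{K^j}(\tX[W_j]).
\]
At most $\min_nK_n$ terms of such a sum are nonzero.
\end{theorem}

\begin{proof}
The inequality $\ge$ is \eqref{eq:concat}, and a nonzero term needs $K^j_n\ge1$ for every $n$. By induction it suffices to prove $\le$ for $q=2$, and we may take $W_2=V\setminus W_1$.

Let $\{\bU\}$ be optimal orthonormal factors. Rotate the columns of each $\bU^{(n)}$ so that the Gram matrix of its rows in $W_1$ is diagonal. The Gram matrix of its rows in $W_2$ is then diagonal too, because the two add up to the identity. Thus column $a$ of $\bU^{(n)}$ is
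\[
\sqrt{t_{n,a}}\;\bs p_{n,a}+\sqrt{1-t_{n,a}}\;\bs q_{n,a},\qquad 0\le t_{n,a}\le1.
\]
Here the $\bs p_{n,a}$ with $t_{n,a}>0$ are orthonormal and supported on $W_1$, the $\bs q_{n,a}$ with $t_{n,a}<1$ are orthonormal and supported on $W_2$, and the remaining vectors are zero.

Fix a core position $\bs a=(a_1,\dots,a_N)$. Put $g_{\bs a}=\langle\tX,\bigotimes_n\bs p_{n,a_n}\rangle$ and $h_{\bs a}=\langle\tX,\bigotimes_n\bs q_{n,a_n}\rangle$, and sort the numbers $t_{n,a_n}$ as $\gamma_1\ge\dots\ge\gamma_N$. Since $N\ge3$, we have $\prod_n\gamma_n\le\gamma_2\gamma_N$. Also $\prod_n(1-\gamma_n)\le(1-\gamma_2)(1-\gamma_1)$. Products mixing the two kinds of vectors are orthogonal to $\tX$, so
\[
|\tG(\bs a)|\le\sqrt{\gamma_2}\sqrt{\gamma_N}\,|g_{\bs a}|+\sqrt{1-\gamma_2}\sqrt{1-\gamma_1}\,|h_{\bs a}|.
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:round}
\tG(\bs a)^2\le\gamma_N\,g_{\bs a}^2+(1-\gamma_1)\,h_{\bs a}^2 .
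\end{equation}

Draw one number $\tau$ uniformly from $(0,1)$. For each $(n,a)$, give the column $\bs p_{n,a}$ to $W_1$ if $t_{n,a}>\tau$, and otherwise give $\bs q_{n,a}$ to $W_2$. This produces orthonormal factors on $W_1$ and on $W_2$ whose ranks add up to at most $K$. All $N$ columns of position $\bs a$ go to $W_1$ with probability $\gamma_N$, and all go to $W_2$ with probability $1-\gamma_1$. By \eqref{eq:round}, the expected sum of the two objective values is at least $\|\tG\|^2=\phi_K(\tX)$. Some $\tau$ does at least as well as the expectation.
\end{proof}

\subsection{Localization of best approximations}\label{sec:loc}
We will use localization both for single indices and for whole layers of the sparsity graph, so we state it for blocks.

\begin{definition}[Block structure]
Partition each $V_n$ into \emph{blocks}. A \emph{cell} is a tuple $e=(e_1,\dots,e_N)$ of blocks, one per mode, on which the subtensor $\tX_e$ is nonzero. The partition has \emph{degree} $\Delta$ if each block belongs to at most $\Delta$ cells. Two blocks are adjacent if they belong to a common cell.
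\end{definition}

For a block $i$ of mode $n$, let $\bZ_i$ denote the rows of $\bZ^{(n)}$ in $i$, and let $\tT_i$ denote the slices of $\tT$ in $i$. Put
\[
\lambda=(k+1)\sqrt N,\qquad \mu=\lambda\sqrt k,\qquad \rho=\frac1{6N\Delta\mu}.
\]
The key lemma says that, at a global optimum, the factors can be rescaled so that the conditioning of the core disappears from \eqref{eq:normal} on all but a few blocks.

\begin{lemma}\label{lem:scale}
Let $\tX\ne0$ have a block structure of degree $\Delta$, and let $\tT$ be a best approximation. There are a set $S$ of at most $c_0\Delta^8$ blocks, matrices $\bZ^{(n)}$ with at most $K_n$ columns, and matrices $\bH^{(n)}$ with the following properties.
\begin{enumerate}
\item[(a)] $\bZ^{(n)}=\Phi^{(n)}(\{\bZ\})$ for all $n$.
\item[(b)] If $i\notin S$, then $\|\bZ_i\|\le\rho$, and $\|\tX_e\|_\sigma\|\bH^{(n)}\|_2\le\mu$ for every cell $e$ containing $i$ and every $n$.
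\item[(c)] $\|\tT_i\|\le\|\bZ_i\|\,\|\tT\|$ for every block $i$.
\item[(d)] If $\|\widetilde\bZ^{(n)}-\bZ^{(n)}\|\le\xi\le1$ for all $n$, then $\|\tT-\widetilde\tG\times\{\widetilde\bZ\}\|\le N(2\sqrt k)^N\xi\|\tT\|$ for some core $\widetilde\tG$.
\end{enumerate}
\end{lemma}

\begin{proof}
Number the modes so that $\delta_1\ge\dots\ge\delta_N$. The assertions are unchanged if $\tX$ and $\tT$ are multiplied by a positive number and the $\bH^{(n)}$ are divided by it, so assume $\delta_1=1$. Put $\delta=\delta_{N-1}$, and note that $0<\delta\le1\le\|\tT\|$.

The tensor $\tQ=\tG\times_N\bS_N^{-1}$ has a mode-$N$ unfolding with orthonormal rows, so $\|\tQ\|\le\sqrt k$. Define
\begin{align*}
\bZ^{(1)}&=\bU^{(1)}/\delta, & \bH^{(1)}&=\bQ_{(1)}^\top\bS_1^{-2},\\
\bZ^{(n)}&=\bU^{(n)}, & \bH^{(n)}&=\delta^2\,\bQ_{(n)}^\top\bS_n^{-2}\qquad(1<n<N),\\
\bZ^{(N)}&=\bU^{(N)}\bS_N/\delta, & \bH^{(N)}&=\bQ_{(N)}^\top.
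\end{align*}
By \eqref{eq:normal}, the product $[\tX\times_{-n}\{\bZ^\top\}]_{(n)}\bQ_{(n)}^\top$ equals $\delta^{-1}\bU^{(1)}\bS_1^2$, $\delta^{-2}\bU^{(n)}\bS_n^2$, and $\delta^{-1}\bU^{(N)}\bS_N$ in the three cases. This proves (a). Since $\delta_1=1$ and $\delta_n\ge\delta$ for $n<N$,
\begin{equation}\label{eq:H}
\|\bH^{(n)}\|_2\le\sqrt k\qquad\text{for all }n.
\end{equation}

For a block $i$ of mode $n$ we have $\|\tT_i\|=\|\bU_i\bS_n\|$. Together with $\|\bS_n\|_2\le\|\tT\|$ and $\delta\le1\le\|\tT\|$, this gives (c). For (d), write
\[
\tT=\|\tT\|\;\tQ\times\{\beta_n\bZ^{(n)}\},\qquad (\beta_1,\dots,\beta_N)=(\delta,1,\dots,1,\delta/\|\tT\|).
\]
Here $\beta_n\le1$ and $\|\beta_n\bZ^{(n)}\|\le\sqrt k$. Replace the $\bZ^{(n)}$ by the $\widetilde\bZ^{(n)}$ one at a time. Each replacement changes the tensor by at most $\|\tT\|\sqrt k\,\xi(\sqrt k+1)^{N-1}$, which proves (d).

It remains to prove (b), and this is where global optimality is used. We apply Lemma~\ref{lem:exchange} of the Appendix to the sets of modes $\{1,\dots,N\}$ and $\{N-1,N\}$. It shows that all but $2k\Delta^2$ cells satisfy
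\begin{equation}\label{eq:cell}
\|\tX_e\|_\sigma\le\lambda.
\end{equation}
It also shows that all but $2k\Delta^2$ pairs $(i,j)$ of blocks of the last two modes satisfy
\begin{equation}\label{eq:pair}
|\langle\tX,\bs u_1\otimes\dots\otimes\bs u_{N-2}\otimes\bs v\otimes\bs w\rangle|\le\lambda\delta\,\|\bs v\|\|\bs w\|
\end{equation}
whenever $\bs u_n$ is a column of $\bU^{(n)}$, $\bs v$ is supported on $i$, and $\bs w$ is supported on $j$.

Put $\alpha=\rho/(k^{N/2}\Delta^2\lambda^2)$. Let $S_0$ consist of the blocks of the exceptional cells and pairs, together with the blocks for which $\|\bU_i\|>\alpha$. Let $S$ consist of the blocks within distance 2 of $S_0$. Since $\|\bU^{(n)}\|^2\le k$,
\[
|S|\le(N\Delta)^2\big(2k(N+2)\Delta^2+Nk/\alpha^2\big)\le c_0\Delta^8.
\]
The second assertion of (b) follows from \eqref{eq:H} and \eqref{eq:cell}. The first is immediate in the modes $1<n<N$, as $\alpha\le\rho$. In modes $1$ and $N$ we must gain a factor $\delta$.

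Let $i$ be a block of mode $n\in\{N-1,N\}$ at distance at least 2 from $S_0$. By \eqref{eq:normal}, $\bU^{(n)}\bS_n=\bY_{(n)}(\bS_n^{-1}\bG_{(n)})^\top$, and $\bS_n^{-1}\bG_{(n)}$ has orthonormal rows. Hence $\|\bU_i\bS_n\|$ is at most the norm of the rows of $\bY_{(n)}$ in $i$. That submatrix has at most $k^{N-1}$ columns. Each column is a sum over the at most $\Delta$ blocks $j$ adjacent to $i$ in the other of the last two modes. By \eqref{eq:pair}, each summand has norm at most $\lambda\delta\|\bU_j\|\le\lambda\delta\alpha$. Therefore
\begin{equation}\label{eq:weak}
\|\bU_i\bS_n\|\le k^{(N-1)/2}\Delta\lambda\,\delta\alpha .
\end{equation}
For $n=N$ this gives $\|\bZ_i\|\le\rho$.

Finally, let $i\notin S$ be a block of mode 1. Write $\tG=\tQ'\times_{N-1}\bS_{N-1}$, so that $\|\tQ'\|\le\sqrt k$. Because $N-1\ne1$, the product $\bY_{(1)}\bG_{(1)}^\top$ is unchanged if we replace $\tG$ by $\tQ'$ and $\bU^{(N-1)}$ by $\bU^{(N-1)}\bS_{N-1}$. All blocks adjacent to $i$ are at distance at least 2 from $S_0$. Using $\delta_1=1$, \eqref{eq:normal}, \eqref{eq:spec}, \eqref{eq:cell}, and \eqref{eq:weak}, we get
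\[
\|\bU_i\|\le\|\bU_i\bS_1^2\|
\le\sqrt k\sum_{e\ni i}\|\tX_e\|_\sigma\,\|\bU_{e_{N-1}}\bS_{N-1}\|\prod_{\nu\ne1,N-1}\|\bU_{e_\nu}\|
\le k^{N/2}\Delta^2\lambda^2\delta\alpha=\delta\rho .
\]
Thus $\|\bZ_i\|\le\rho$ in mode 1 as well.
\end{proof}

\begin{theorem}\label{thm:decay}
Let $\tX\ne0$ have a block structure of degree $\Delta$. For every best approximation $\tT$ there is a set $S$ of at most $c_0\Delta^8$ blocks such that
\[
\|\tT_i\|\le2^{-(N-1)^{r-1}}\,\|\tT\|
\]
for all $r\ge1$ and all blocks $i$ at distance at least $r$ from $S$. In particular, this holds for the individual slices when $\tX$ is $\Delta$-sparse.
\end{theorem}

\begin{proof}
Take $S$ and $\{\bZ\}$ from Lemma~\ref{lem:scale}. Let $a_r$ be the largest $\|\bZ_i\|$ among blocks at distance at least $r$ from $S$, or zero if there are none. By (a), (b), and \eqref{eq:spec}, we have $a_1\le\rho$ and $a_{r+1}\le\Delta\mu\,a_r^{N-1}$. Since $\Delta\mu\ge1$ and $N-1\ge2$, it follows that $\Delta\mu a_{r+1}\le(\Delta\mu a_r)^{N-1}$. Also $\Delta\mu a_1\le1/2$. Hence $a_r\le2^{-(N-1)^{r-1}}$, and (c) completes the proof.
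\end{proof}

The set $S$ grows polynomially with $\Delta$. Applying the theorem a second time, to layers, shows that the relevant \emph{radius} grows only like $\log\log\Delta$.

\begin{theorem}\label{thm:local}
Let $\tX\ne0$ be $\Delta$-sparse, with $\Delta$ arbitrary. There are $q\le\min_nK_n$ disjoint balls $B_1,\dots,B_q$ of radius at most $c_1\log\log(4\Delta/\varepsilon)$, and ranks with $K^1+\dots+K^q\le K$, such that
\[
\sum_{j=1}^q\phi_{K^j}(\tX[B_j])\ge(1-\varepsilon)\,\phi_K(\tX).
\]
\end{theorem}

\begin{proof}
We first bound the cost of deleting indices from an arbitrary tensor $\tX$. Suppose that, in each mode, the slices of a best approximation $\tT$ outside $W$ have joint norm at most $\xi\|\tT\|$. Deleting them mode by mode writes $\tT-\tT[W]$ as a sum of $N$ tensors, each of multilinear rank at most $K$ and norm at most $\xi\|\tT\|$. By \eqref{eq:dual}, $\langle\tX[W],\tT\rangle=\langle\tX,\tT[W]\rangle\ge(1-N\xi)\phi_K(\tX)$. Using \eqref{eq:dual} again,
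\begin{equation}\label{eq:delete}
\phi_K(\tX[W])\ge(1-2N\xi)\,\phi_K(\tX).
\end{equation}
Put $\ell=\log(4\Delta/\varepsilon)\ge3$.

\emph{Step 1: few indices.} Apply Theorem~\ref{thm:decay} to single indices. At most $c_0\Delta^8(N\Delta)^r=2^{O(r\ell)}$ indices are at distance $r\ge1$ from $S$, and each has $\|\tT_i\|^2\le2^{-2^r}\|\tT\|^2$. Slices at infinite distance vanish. There is therefore $d=O(\log\ell)$ such that the slices at distance greater than $d$ have joint norm at most $\varepsilon\|\tT\|/(4N)$. Let $W_0$ be the set of the other indices. Then $\log|W_0|=O(\ell\log\ell)$, and \eqref{eq:delete} gives $\phi_K(\tX[W_0])\ge(1-\varepsilon/2)\phi_K(\tX)$.

\emph{Step 2: small components.} Put
\[
s=\lceil c_02^{8N}\rceil,\qquad d'=1+\lceil\log\log(4N|W_0|/\varepsilon)\rceil=O(\log\ell).
\]
Start with $W=W_0$ and choose $v\in W$. Divide $V$ into layers $0,1,\dots,\infty$ by distance from $v$ in the graph of $\tX[W]$. Take as blocks the intersections of the layers with the sets $V_n$. A nonzero of $\tX[W]$ lies in two consecutive layers or entirely in layer $\infty$. So this block structure has degree $2^N$, whatever $\Delta$ is, and the distance between two blocks is at least the difference of their layer numbers.

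Apply Theorem~\ref{thm:decay} to a best approximation of $\tX[W]$. Its exceptional set meets at most $s$ layers. Since $s(2d'-1)<2sd'$, some $r\in\{1,\dots,2sd'\}$ differs by at least $d'$ from the number of each of them. Delete layer $r$ from $W$. By \eqref{eq:delete} with $\xi=2^{-2^{d'-1}}\le\varepsilon/(4N|W_0|)$, this retains a fraction at least $1-\varepsilon/(2|W_0|)$ of $\phi_K(\tX[W])$. The connected component of $v$ now lies in the ball $B(v,2sd')$ of the original graph.

Repeat with a new $v\in W$ outside the components already produced. Those components are not affected, and there are at most $|W_0|$ repetitions. In the end $\phi_K(\tX[W])\ge(1-\varepsilon)\phi_K(\tX)$, and every component of $W$ lies in a ball of radius $2sd'$.

\emph{Step 3: disjoint balls.} By Theorem~\ref{thm:sum}, all but $k$ components can be dropped without changing $\phi_K(\tX[W])$. Cover each remaining one by its ball. Suppose that two balls, of radii $r$ and $r'$, meet or are adjacent. Their centers are then within distance $r+r'+1$, and a ball of radius $r+r'+1$, centered on a shortest path between them, contains both. Merging in this way leaves disjoint, mutually nonadjacent balls $B_j$ of radius at most $k(2sd'+1)=O(\log\ell)$. Their union contains $W$, and $\tX[\bigcup_jB_j]=\sum_j\tX[B_j]$. Applying Theorem~\ref{thm:sum} to this tensor finishes the proof.
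\end{proof}

\subsection{Global optimality of PEP}
We begin with the kernel.

\begin{lemma}\label{lem:kernel}
On a $\Delta$-sparse tensor with $m\ge1$ nonzeros, Algorithm~\ref{alg:kernel} returns factors with $f\ge(1-\varepsilon)\phi_K(\tX)$ in time $(m+b+\log(1/\varepsilon))^{O(\Delta^9)}$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:scale} to a best approximation $\tT$, with single indices as blocks. Pad $\bZ^{(n)}$ and $\bH^{(n)}$ with zeros to the shapes prescribed by $K$. Let $F$ be the set of indices within distance 1 of $S$. It has at most $c_0N\Delta^9$ elements, so the algorithm tries it. In \eqref{eq:series}, use these $\bH^{(n)}$, and use the rows of $\{\bZ\}$ on $F$ as seed rows. We show that the series converges to $\{\bZ\}$.

Let $z_p$ be the largest norm of a row of $\{\bZ_{[p]}\}$ outside $S$. A nonzero that contains an index outside $F$ contains no index of $S$. Property (b) thus gives
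\[
z_1\le\rho,\qquad z_p\le\Delta\mu\sum_{p_1+\dots+p_{N-1}=p}z_{p_1}\cdots z_{p_{N-1}}\quad(p\ge2).
\]
The partial sums $w_t=\sum_{p\le t}2^pz_p$ therefore satisfy $w_t\le2\rho+\Delta\mu\,w_{t-1}^{N-1}$. Since $\Delta\mu(3\rho)^{N-1}\le9\Delta\mu\rho^2\le\rho$, induction gives $w_t\le3\rho$ for all $t$.

Hence $\widehat\bZ^{(n)}=\sum_{p\ge1}\bZ^{(n)}_{[p]}$ converges absolutely, and its rows outside $S$ have norm at most $3\rho$. It agrees with $\bZ^{(n)}$ on $F$. By multilinearity, it satisfies $\widehat\bZ^{(n)}=\Phi^{(n)}(\{\widehat\bZ\})$ on the rows outside $F$. Let $D$ be the largest norm of a row of $\widehat\bZ^{(n)}-\bZ^{(n)}$, over all $n$. Subtracting (a) yields
\[
D\le(N-1)\Delta\mu(3\rho)^{N-2}D\le D/2,
\]
so $D=0$.

Truncation at order $P$ changes each row by at most $\sum_{p>P}z_p\le2^{-P}$, and each mode has at most $m$ indices. By (d), some core satisfies $\|\tT-\widetilde\tG\times\{\widetilde\bZ\}\|=O(\sqrt m\,2^{-P})\|\tX\|$. Since $\|\tX-\tT\|^2\le\|\tX\|^2\le m4^b$, a sufficiently large $c_2$ gives $\inf E_F\le\|\tX-\tT\|^2+\varepsilon/2$. The returned factors thus admit a core with fitting error at most $\|\tX-\tT\|^2+\varepsilon$. Orthogonal projection does at least as well, so $f\ge\phi_K(\tX)-\varepsilon$. A nonzero integer tensor has $\phi_K(\tX)\ge1$, and the guarantee follows.

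For the running time, there are at most $(Nm+1)^{O(\Delta^9)}$ seed sets, and $\bs\theta$ has $O(\Delta^9)$ coordinates. By induction on $p$, an entry of $\bZ^{(n)}_{[p]}$ is a sum of at most $(\Delta k^Np^N)^{p-1}$ products. Each product consists of $p$ seed entries, fewer than $p$ entries of the $\bH^{(n)}$, and fewer than $p$ entries of $\tX$. So $E_F$ has degree $O(P)$ and coefficients of bit length polynomial in $P$ and $\log(2\Delta)$. It has $P^{O(\Delta^9)}$ monomials and can be expanded by dense polynomial arithmetic within the stated time. Line 4 is carried out by bisection on $\gamma\in[0,\|\tX\|^2+1]$. Each of its $O(P)$ steps tests the strict inequality $E_F(\bs\theta)<\gamma$ by Theorem~\ref{thm:bpr} of the Appendix, which also supplies the rational point.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\tX\neq0$ be a $\Delta$-sparse tensor of order $N\ge3$, and put $L=b+\log(1/\varepsilon)$. Algorithm~\ref{alg:pep} returns factors with
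\[
f(\{\bZ\})\ge(1-\varepsilon)\,\phi_K(\tX)
\]
in time $\nnz(\tX)\cdot L^{O(\Delta^{10})}$, using $L^{O(\Delta^{10})}$ words of memory beyond the input.
\end{theorem}

\begin{proof}
Call a set of candidates a \emph{packing} if its balls are disjoint and its ranks add up to at most $K$. A packing has at most $k$ members. Apply Theorem~\ref{thm:local} with accuracy $\varepsilon/2$ and drop the zero terms. By Lemma~\ref{lem:kernel}, the corresponding candidates form a packing of total value at least $(1-\varepsilon/2)^2\phi_K(\tX)$.

Suppose that a member of this packing was discarded in line 4. Then $k\Lambda$ kept candidates have the same rank and at least the same value. A ball of radius at most $R$ meets the balls of at most $\Lambda$ candidates of a given rank, since their centers are within distance $2R$ of its own. The other members therefore exclude at most $(k-1)\Lambda$ of these kept candidates, and one of the rest can replace the discarded member. Repeating this gives a packing of kept candidates with no smaller value. The guarantee now follows from line 6 and \eqref{eq:concat}.

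There are at most $N\nnz(\tX)Rk^N$ kernel calls. Each patch is $\Delta$-sparse and has $m\le\Delta(N\Delta)^R$ nonzeros. Both $m$ and $\Lambda$ are at most $L^{O(\log^2(2\Delta))}$. By Lemma~\ref{lem:kernel}, extracting a patch, solving it, evaluating $f$ in rational arithmetic, and updating the list take time $L^{O(\Delta^{10})}$. Line 6 examines at most $(k^{N+1}\Lambda+1)^k$ sets. Only one patch and the kept candidates are stored at any time.
\end{proof}

\noindent\textbf{Remark.}
By \eqref{eq:phibound}, running PEP with accuracy $\varepsilon/(k^N\Delta^24^b)$ solves the least squares problem in \eqref{eq:dual} to \emph{additive} error $\varepsilon$, within the same time bound. The dependence on $\Delta$ also gives quasipolynomial time when $\Delta$ is polylogarithmic in the size of the input.

\section{Random Tensors and Hard Instances}
We now consider random patterns of the kind used to benchmark sparse Tucker algorithms, and then examples that mark the limits of the results.

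\subsection{Random sparsity patterns}
A random pattern with a constant average number of nonzeros per slice has a few slices with about $\log I/\log\log I$ nonzeros, where $I$ is the dimension. Theorem~\ref{thm:main} then gives only quasipolynomial time. Because the radius in Theorem~\ref{thm:local} hardly depends on $\Delta$, a different kernel restores almost linear time.

\begin{theorem}\label{thm:random}
Let $d=d(I)\ge1$ be an integer with $\log d=o(\log I/\log\log I)$. Draw $dI$ positions independently and uniformly from $\{1,\dots,I\}^N$. With probability tending to one as $I\to\infty$, the following holds for every tensor $\tX$ supported on these positions and every $\varepsilon\ge1/I$. PEP, with a modified kernel, returns factors with $f\ge(1-\varepsilon)\phi_K(\tX)$ in time $I^{1+o(1)}(b/\varepsilon)^{O(1)}$.
\end{theorem}

\begin{proof}
Put $\Delta=\lceil d\log I\rceil$. The probability that some slice receives $\Delta$ or more positions is at most $NI(\mathrm ed/\Delta)^\Delta\to0$. With this $\Delta$ we have $R=O(\log\log I)$. Writing $x=\log(8\Delta)$ and $y=\log(1/\varepsilon)$, we also have
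\[
R\log(N\Delta)=O(x\log(x+y))=O(x\log x+y)=o(\log I)+O(y).
\]
So $\Lambda$ and the sizes of the patches are at most $I^{o(1)}\varepsilon^{-O(1)}$.

The \emph{incidence graph} of a patch joins each nonzero to its $N$ indices. It is connected, with every node within distance $2R+1$ of the center. We claim that, with probability tending to one, each such graph has at most one cycle. Otherwise, take a breadth-first tree, two edges outside it, and the tree paths from their endpoints to the center. This connected subgraph has two independent cycles and involves $t\le4R+4$ positions. Counting edges shows that these positions use at most $(N-1)t-1$ distinct indices. Thus at least $t+1$ of their $Nt$ coordinates repeat an earlier one. A union bound over the positions and the repeated coordinates gives probability at most
\[
\sum_{t\le4R+4}\binom{dI}{t}2^{Nt}(t/I)^{t+1}\le\sum_{t\le4R+4}(2^N\mathrm ed)^t\,\frac tI=I^{-1+o(1)}.
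\]
Taking here the largest $R$, which belongs to $\varepsilon=1/I$, proves the claim for all $\tX$ and $\varepsilon$ at once.

It remains to give a kernel that runs in time $(mb/\varepsilon)^{O(1)}$ on a patch $\tX'$ with $m$ nonzeros and at most one cycle. Scale $\tX'$ so that its largest entry has absolute value one. Then $\phi_{K'}(\tX')\ge1$. Let $h=1/\lceil c_3m/\varepsilon\rceil$, and round the entries to multiples of $h$, obtaining $\tX''$. Consider all factors $\{\bZ\}$ with entries in $h\mathbb Z\cap[-1,1]$. Their \emph{signature} consists of the core $\tX''\times\{\bZ^\top\}$ and the Gram matrices $\bZ^{(n)\top}\bZ^{(n)}$. It is a sum of one contribution per nonzero and one per index. Every partial sum has $O(1)$ entries, each a multiple of $h^{N+1}$ of size at most $m$. So there are only $(m/\varepsilon)^{O(1)}$ partial sums.

If there is a cycle, try every value of the row of one index on it. Removing that index leaves a forest, which we root. Working up from the leaves, list for each subtree all attainable pairs consisting of its partial signature and the row of the index through which it is attached, with one witness per pair. Lists are combined two at a time, by matching the shared row and adding the partial signatures. At a nonzero, its contribution is added for every choice of its $N$ rows. This lists all attainable signatures in time $(m/\varepsilon)^{O(1)}$.

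Rounding optimal orthonormal factors, padded with zero columns if needed, gives a signature with core norm at least $\sqrt{\phi_{K'}(\tX')}-O(mh)$ and Gram matrices at most $(1+c_4mh)\bs I$. Here $c_4$ does not depend on $c_3$. Among the signatures obeying this Gram bound, return a witness of largest core norm. It satisfies
\[
\sqrt{f(\{\bZ\})}\ge(1+c_4mh)^{-N/2}\,\|\tX''\times\{\bZ^\top\}\|-\|\tX'-\tX''\|\ge(1-O(mh))\sqrt{\phi_{K'}(\tX')}.
\]
For large $c_3$ this is the guarantee required of a kernel. The proof of Theorem~\ref{thm:main} now applies with the new cost per call.
\end{proof}

\subsection{Limits of the results}
\textbf{Matrices.}
The sparsity graph of a bidiagonal matrix of ones is a path. The spectral norm of the matrix tends to 2 with its size, while a patch of radius $R$ has norm at most $2\cos(\pi/(2R+2))$. So for $N=2$, even rank one requires $R=\Omega(\varepsilon^{-1/2})$.

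\smallskip\noindent\textbf{The radius.}
The order $\log\log(1/\varepsilon)$ in Theorem~\ref{thm:local} cannot be improved. Take a long sequence of indices $1,2,\dots$, assign $j$ to mode $j\bmod3$, and place a one at each triple $\{j,j+1,j+2\}$. This tensor is 3-sparse. At rank one the theorem uses a single ball, which is an interval of $t\le4R+1$ indices. By symmetry, assume that the sequence continues to its right.

On the interval, take a nonnegative maximizer $(y_j)$ of $\sum_jy_jy_{j+1}y_{j+2}$ with unit norm in each mode. Its value $\sigma$ lies in $[1,3]$, so three consecutive coordinates are at least $1/t$. Stationarity gives $3y_j\ge y_{j-1}y_{j-2}$, and hence the last two coordinates are at least $(3t)^{-2^t}$. Adding the next index and reoptimizing its mode increases $\sigma^2$ by the square of their product. Since $\phi_K(\tX)\le9$, this forces $\varepsilon\ge(3t)^{-2^{t+2}}/9$, that is, $R=\Omega(\log\log(1/\varepsilon))$.

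\smallskip\noindent\textbf{The hypotheses.}
The first reduction below uses the Motzkin--Straus theorem, as does the hardness proof for general tensors in \cite{hillar}.

\begin{theorem}\label{thm:hard}
For $N=3$, it is NP-hard to approximate $\phi_K(\tX)$ within a ratio $1-\varepsilon$, with $1/\varepsilon$ polynomial in the size of the input, in each of the following cases:
\begin{enumerate}
\item[(i)] $K=(1,1,1)$, and every slice except one has at most four nonzeros;
\item[(ii)] $\tX$ is 4-sparse with entries in $\{0,1,2\}$, and $K$ is part of the input.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Take a graph with $n$ vertices, edge set $\mathcal E$, and clique number $\omega$. By \cite{motzkin}, the maximum of $\sum_{\{a,c\}\in\mathcal E}y_a^2y_c^2$ over unit vectors $\bs y$ is $(1-1/\omega)/2$. Index modes 2 and 3 by pairs $(a,c)\in\{1,\dots,n\}^2$. Let $\bs L$ be the Laplacian of the $n$ disjoint paths $(a,1),\dots,(a,n)$. Its nonzero eigenvalues lie in $[n^{-2},4]$. The unit vectors in its kernel are given by $v_{ac}=y_a/\sqrt n$ with $\|\bs y\|=1$.

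Let one mode-1 slice be $M(4\bs I-\bs L)$, with $M=n^6$. For each edge $\{a,c\}$, $a<c$, add a mode-1 slice with a single one at position $((a,c),(c,a))$. All slices but the first have at most four nonzeros, and
\[
\phi_K(\tX)=\max_{\|\bs v\|=\|\bs w\|=1}\ M^2\big(\bs v^\top(4\bs I-\bs L)\bs w\big)^2+\sum_{\{a,c\}\in\mathcal E,\ a<c}v_{ac}^2w_{ca}^2 .
\]
Taking $\bs v=\bs w\in\ker\bs L$ gives the lower bound $16M^2+(1-1/\omega)/(2n^2)$. The last sum is at most one. So, after a change of sign, a maximizer has $\bs v^\top(4\bs I-\bs L)\bs w\ge4-1/(4M^2)$. With $\bs z=(\bs v+\bs w)/2$, positive semidefiniteness of $4\bs I-\bs L$ gives
\[
\bs v^\top(4\bs I-\bs L)\bs w\le\bs z^\top(4\bs I-\bs L)\bs z=4-\|\bs v-\bs w\|^2-\bs z^\top\bs L\bs z .
\]
Thus $\bs v$ and $\bs w$ are within $O(n/M)$ of a common unit vector in $\ker\bs L$, and
\[
\phi_K(\tX)=16M^2+\frac{1-1/\omega}{2n^2}+O(n^{-5}).
\]
The middle terms for different $\omega$ differ by at least $1/(2n^4)$. For large $n$, accuracy $\varepsilon=n^{-17}$ therefore determines $\omega$.

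(ii) For a graph of maximum degree three, it is NP-hard to compute the largest number $e_\kappa$ of edges spanned by $\kappa$ vertices \cite{feige}. Index modes 2 and 3 by the vertices. For each ordered pair $(a,c)$ of equal or adjacent vertices, create a mode-1 slice whose only nonzero $x_{ac}$ is at $(a,c)$. Let $x_{aa}=2$ and $x_{ac}=1$ for $a\ne c$. This tensor is 4-sparse. For $K=(I_1,\kappa,\kappa)$ we may take $\bP^{(1)}=\bs I$, and then
\[
f=\sum_{a,c}x_{ac}^2\,\bP^{(2)}(a,a)\,\bP^{(3)}(c,c).
\]
This is bilinear in the two diagonals, whose entries lie in $[0,1]$ and may be taken to sum to $\kappa$. So it is maximized by coordinate projectors onto two sets $A,C$ of $\kappa$ vertices. Replacing a vertex of $C\setminus A$ by one of $A\setminus C$ gains 4 and loses at most 3. Hence $A=C$ at the optimum, and $\phi_K(\tX)=4\kappa+2e_\kappa$. This integer is at most $7\kappa$, so accuracy $\varepsilon=1/(8\kappa)$ determines it.
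\end{proof}

\section{Conclusions}
We have shown that best Tucker approximations of tensors of order at least three are doubly exponentially localized, and that the optimal value is additive over direct sums. At fixed order and rank, the problem is therefore local, with radius $O(\log\log(\Delta/\varepsilon))$. With boundedly many nonzeros per slice, it can be solved globally in time linear in the size and polynomial in the number of digits, while one dense slice makes it NP-hard. For benchmarking, this means that a uniformly sparse tensor has nearly optimal factors whose number of nonzero rows does not grow with its dimensions. It remains open whether the exponent of $\log(1/\varepsilon)$ can be made independent of $\Delta$ and the rank.

\appendix
\section{Supporting results for Section~\ref{sec:analysis}}
Let $\tX\ne0$ have a block structure of degree $\Delta$, and let $\tT=\tG\times\{\bU\}$ be a best approximation. Fix a set $J$ of at least two modes, and put $\eta=(\sum_{n\in J}\delta_n^2)^{1/2}$. A product $\tA=\bigotimes_n\bs a_n$ of unit vectors is \emph{admissible} if $\bs a_n$ lies in the column space of $\bU^{(n)}$ for every $n\notin J$. A tuple $g=(g_n)_{n\in J}$ of blocks is \emph{large} if $|\langle\tX,\tA\rangle|>(k+1)\eta$ for some admissible $\tA$ with $\bs a_n$ supported on $g_n$ for all $n\in J$.

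\begin{lemma}\label{lem:exchange}
At most $2k\Delta^2$ tuples are large.
\end{lemma}

\begin{proof}
In each mode $n\in J$, project out of $\tT$ a left singular vector of $\bs T_{(n)}$ belonging to $\delta_n$, and call the result $\tT'$. These orthogonal projections commute, so $\|\tT-\tT'\|^2\le\eta^2$. Both $\tT$ and $\tT'$ lie in the tensor product of the column spaces of the $\bU^{(n)}$, to which $\tX-\tT$ is orthogonal. Hence $\|\tX-\tT'\|^2\le\|\tX-\tT\|^2+\eta^2$.

If $\tA$ is admissible, then $\tT'+t\tA$ has multilinear rank at most $K$ for every real $t$. Minimizing over $t$ and using the optimality of $\tT$ gives $\|\tX-\tT'\|^2-\langle\tX-\tT',\tA\rangle^2\ge\|\tX-\tT\|^2$. Therefore
\begin{equation}\label{eq:exchange}
|\langle\tX-\tT',\tA\rangle|\le\eta\qquad\text{for every admissible }\tA.
\end{equation}

Call a tuple \emph{occupied} if it is the restriction of a cell to $J$. Large tuples are occupied, and each block belongs to at most $\Delta$ occupied tuples. Fix $n_0\in J$, and let $g|h$ be the tuple $h$ with its block in mode $n_0$ replaced by that of $g$. Two occupied tuples $g,h$ \emph{conflict} if $g|h$ or $h|g$ is occupied. Since $|J|\ge2$, each of these mixed tuples shares a block with $g$ and a block with $h$, in prescribed modes. So a given $g$ conflicts with at most $2\Delta^2$ tuples, itself included.

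If more than $2k\Delta^2$ tuples were large, greedy selection would give $k+1$ of them with no conflict between any two. Let $\tA^1,\dots,\tA^{k+1}$ witness that they are large. Let $\tA^{pq}$ be $\tA^q$ with its vector in mode $n_0$ replaced by that of $\tA^p$. This tensor is admissible. The matrix $[\langle\tX,\tA^{pq}\rangle]_{p,q}$ is diagonal, and all its singular values exceed $(k+1)\eta$. The matrix $[\langle\tT',\tA^{pq}\rangle]_{p,q}$ factors through the mode-$n_0$ unfolding of $\tT'$, so it has rank at most $k$ and is singular. By \eqref{eq:exchange}, the two matrices differ by at most $(k+1)\eta$ in operator norm, which is a contradiction.
\end{proof}

The kernel uses the following result of Basu, Pollack, and Roy; see \cite{bpr}, in particular Theorem~4.1.2 and its proof.

\begin{theorem}\label{thm:bpr}
Let $E$ be a polynomial in $v$ variables, of degree at most $D\ge2$, with integer coefficients of bit length at most $\tau$. In $\tau^{O(1)}D^{O(v)}$ bit operations one can decide whether $E(\bs\theta)<0$ for some $\bs\theta\in\mathbb R^v$ and, if so, compute such a $\bs\theta$ with rational coordinates.
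\end{theorem}

\end{document}
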